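\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\LARGE On the number of barrier levels in the dividend problem for a diffusion under nonlinear transaction costs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process.\ Appl.\ 122, 2012) studied diffusions whose drift has slope above the discount rate on a bounded initial interval and nowhere else. They found that two barrier levels suffice when a dividend $\xi$ gives the shareholders $k\xi-K$. Here $k\xi-K$ is replaced by a continuous nondecreasing function $p(\xi)$ that is negative at zero, positive somewhere, and of at most linear growth. For every such $p$ we determine how many levels these diffusions can require. If the positive part of $p$ is convex and piecewise linear with $J$ positive slopes, the answer is exactly $2J$. For every other $p$ the number is unbounded, even for a fixed concave drift. Thus the two-level property characterizes constant and proportional costs. We also give a sharp criterion on a differentiable, strictly concave $p$ that decides whether a Brownian motion with drift needs one level or infinitely many.
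\end{abstract}

\section{Introduction and problem formulation}

Consider a company whose surplus, between dividend payments, solves
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\geq 0,$$
where $W$ is a Brownian motion for a complete, right continuous filtration $\{\mathcal F_t\}$. Ruin means that the surplus is absorbed at zero. When an amount $\xi$ is taken out, the shareholders get $p(\xi)$. The usual choice is $p(\xi)=k\xi-K$ with $k,K>0$. Other functions arise when taxes are progressive, or when the company can choose between several ways of paying out.

\begin{definition}
A tariff is a continuous nondecreasing function $p$ on $[0,\infty)$ with
$$p(0)<0\qquad\mbox{and}\qquad 0<\theta:=\sup_{\xi>0}\frac{p(\xi)}{\xi}<\infty.$$
We write $p^+=\max\{p,0\}$ and $\xi_0=\max\{\xi:p(\xi)\leq0\}>0$. The tariff is a menu of size $J$ if
$$p^+(\xi)=\max\{0,\,k_1\xi-K_1,\ldots,k_J\xi-K_J\},$$
where $0<k_1<\cdots<k_J$, all $K_j>0$, and no term can be omitted.
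\end{definition}

So $p$ is a menu precisely when $p^+$ is convex and has finitely many linear pieces.

\begin{definition}
A strategy $\pi$ consists of stopping times $\tau_1\leq\tau_2\leq\cdots$ tending to infinity and $\mathcal F_{\tau_i}$-measurable amounts $\xi_i\geq\xi_0$, none exceeding the surplus available when it is paid. With a discount rate $\lambda>0$, the value function is
$$V(x)=\sup_\pi E_x\Big[\sum_{i:\,\tau_i<\infty}e^{-\lambda\tau_i}p(\xi_i)\Big].$$
\end{definition}

Payments below $\xi_0$ are excluded because they bring nothing. Simultaneous payments are allowed. For $p(\xi)=k\xi-K$ they can be merged at a gain, so the problem is then that of \cite{BP10,BP12}. The conditions imposed in those papers are as follows.
\begin{itemize}
\item[A1.] $\mu$ and $\sigma$ grow at most linearly.
\item[A2.] $\mu,\sigma\in C^1[0,\infty)$, and $\mu,\sigma,\mu',\sigma'$ are Lipschitz continuous.
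\item[A3.] $\sigma>0$ on $[0,\infty)$.
\item[A4.] $\{x:\mu'(x)>\lambda\}=[0,x_\lambda)$ for some $x_\lambda\in[0,\infty)$.
\end{itemize}
We shall also use a weaker form of A4, and a condition that ensures that an optimal strategy exists.
\begin{itemize}
\item[A4$_n$.] $\{x:\mu'(x)>\lambda\}$ is a union of at most $n$ bounded intervals.
\item[A5.] $\limsup_{x\to\infty}\mu'(x)<\lambda$.
\end{itemize}
Introduce the operators
$$Lu=\tfrac12\sigma^2u''+\mu u'-\lambda u,\qquad Mu(x)=\sup_{0\leq y\leq x}\{u(y)+p(x-y)\}.$$
Solutions of $Lu=0$ are called harmonic.

\begin{definition}
The payment set is $\Gamma=\{x:V(x)=MV(x)\}$. A target of $x\in\Gamma$ is a point $y\leq x$ with $V(x)=V(y)+p(x-y)$. The connected components of $\Gamma$ are called levels. A level is essential if it contains a point that has no neighbourhood on which $V$ is harmonic.
\end{definition}

Essential levels cannot be removed by breaking ties differently. To see this, call a strategy stationary if it pays exactly when the surplus is in a given closed set $B$, with an amount that depends only on the surplus. If such a strategy is optimal for all $x$, then $B\subset\Gamma$, and $V$ is harmonic off $B$ by the strong Markov property. Hence $B$ has at least as many components as there are essential levels. Our upper bounds count all levels, while our lower bounds count only essential ones.

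For $p(\xi)=k\xi-K$ and $x_\lambda=0$, Paulsen \cite{P07} showed that a single barrier is optimal whenever an optimal strategy exists. Bai and Paulsen \cite{BP10,BP12} solved the problem under A1--A4, apart from an exceptional case called R8. A second level is sometimes needed in their solutions, but never a third. We ask how far this conclusion extends.

\medskip
\noindent\textbf{Problem 1.} For each tariff $p$, find the supremum $N(p)$ of the number of levels over all diffusions satisfying A1--A4.

\medskip
\noindent\textbf{Problem 2.} Assume $x_\lambda=0$, as for a Brownian motion with drift. Decide when a single barrier survives a progressive tax, that is, a concave tariff.

\medskip
Problem 1 is solved completely in Section 3. The answer is $N(p)=2J$ for a menu of size $J$, and $N(p)=\infty$ for all other tariffs. Under A4$_n$ the number $2J$ becomes $(n+1)J$. In Section 4, Problem 2 is solved for differentiable, strictly concave tariffs, provided that A5 holds and $\mu'$ is not equal to $\lambda$ on an interval. The two answers together show that there are tariffs arbitrarily close to $k\xi-K$ for which one level always suffices when $x_\lambda=0$, although no bound holds under A4.

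Impulse control of diffusions with general rewards was studied by Egami \cite{Eg}, whose Example 4.3 has more than one level. Concave rewards for dividends appear in \cite{CSZ,TA}. The recent solutions in \cite{LZ,WXYYZ} treat other dynamics and payoffs, but the marginal reward there does not depend on the size of the payment. The closest results on nonlinear costs that we know of are in inventory theory, where menus go back to Porteus \cite{Po}; see also \cite{BCY}. Benkherouf and Gilding \cite{BG} showed in a deterministic model that a menu can open a gap in the ordering region, and our factor $J$ has the same origin. Xu, Yao and Zhang \cite{XYZ} showed that a two-step setup cost can make $(s,S)$ policies suboptimal in a Brownian model. We know of no earlier classification of tariffs by the number of levels.

\section{Some preliminary results}

In Lemmas 2.1--2.3 we assume A1--A3 and A4$_n$ for some $n\geq0$. The proofs for this and the following sections are collected in the appendix. Put
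$$S(x)=\exp\int_0^x\frac{2\mu(y)}{\sigma^2(y)}dy,\qquad C_\mu=\frac1\lambda\max_{x\geq0}(\mu(x)-\lambda x)^+<\infty.$$
A continuous function on $[0,\infty)$ is superharmonic if, on each compact interval, it dominates the harmonic function with the same values at the endpoints. A supersolution is a nonnegative superharmonic function $u$ with $u\geq Mu$. We say that $\phi$ supports $V$ at $x$ if $\phi\leq V$ near $x$ and $\phi(x)=V(x)$.

The first lemma adapts the approach of \cite{DK,Eg} to our setting.

\begin{lemma}\
\begin{itemize}
\item[(a)] $V$ is the smallest supersolution, $V(0)=0$, and $p^+(x)\leq V(x)\leq\theta(x+C_\mu)$.
\item[(b)] $\Gamma$ is closed, $V$ is harmonic off $\Gamma$, and $V'(x-)\geq V'(x+)>0$ for $x>0$. If $y$ is a target of $x$, then $x-y>\xi_0$.
\item[(c)] If a differentiable $\phi$ supports $V$ at $x>0$, then $V'(x)$ exists and equals $\phi'(x)$. If $\phi$ is $C^2$, then also $L\phi(x)\leq0$. If $V$ is differentiable on $(0,\infty)$, then $V'$ is continuous.
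\item[(d)] Let $u$ be a strictly increasing supersolution with $u(0)=0$. Suppose that $B=\{u=Mu\}$ is unbounded and that $u$ is harmonic off $B$. Then $u=V$, and a stationary strategy paying on $B$ is optimal.
\item[(e)] Under A5, $V$ is not harmonic on any half-line, and a stationary strategy paying on $\Gamma$ is optimal.
\end{itemize}
\end{lemma}

Wherever $V$ is differentiable, let $q=\lambda V-\mu V'$. On intervals where $V$ is harmonic, differentiation gives
\begin{equation}\label{q}
\tfrac12\sigma^2V''=q,\qquad (Sq)'=(\lambda-\mu')SV'.
\end{equation}
Sign arguments of this kind are applied to harmonic functions in \cite{SLG,P07,BP10}. When $p^+$ is convex they apply to the whole value function.

\begin{lemma}
Let $p^+$ be convex. Then $V$ is continuously differentiable, and $\Gamma$ is covered by at most $n+1$ disjoint intervals on each of which $V$ is convex. Each level lies in one of them. If $\mu\equiv0$, then $V$ is convex on $[0,\infty)$.
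\end{lemma}

The remaining lemmas are tools for constructing examples. The next one says that a low volatility forces a payment.

\begin{lemma}
Let $\xi_0<a<b$. Suppose that on $[a,b]$,
$$\mu\leq0\qquad\mbox{and}\qquad\sigma^2<\frac{\lambda p(a)(b-a)^2}{\theta(b+C_\mu)}.$$
Then $(a,b)$ meets an essential level.
\end{lemma}

We shall choose a function first, and then fit the coefficients to it.

\begin{lemma}
Let $n\geq1$, $0<x_1<\cdots<x_{2n}<b$ and $\Pi(x)=\prod_{i=1}^{2n}(x-x_i)$. Let $Z\subset(0,b)$ be a finite, possibly empty, union of disjoint nondegenerate closed intervals on which $\Pi>0$. Let $U\in C^1[0,b]$ satisfy $U(0)=0$ and $U'>0$. Suppose that $U$ is affine on each interval of $Z$. Suppose also that, on the closure of each component of $[0,b]\setminus Z$, we have $U''=\omega\Pi$ with a positive $C^\infty$ function $\omega$.

Then there are a $C^\infty$ function $\mu$ on $[0,\infty)$ and a positive $C^\infty$ function $\sigma$ on $[0,b]$ such that $LU=0$ on $[0,b]\setminus Z$ and $LU<0$ in the interior of $Z$. The drift is negative on $[b,\infty)$, is affine on $[b+1,\infty)$, and satisfies A4$_n$ and A5. If $n=1$, it is concave and satisfies A4.
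\end{lemma}

Any failure of convexity singles out a payment size $D$. No smoothness of $p$ is needed for this.

\begin{lemma}
If $p^+$ is not convex, there are $D>\xi_0$, $s>r:=p(D)/D$, $\gamma>0$ and $\delta\in(0,D)$ such that
\begin{align}
p(\xi)&<r\xi, && 0\leq\xi<D,\label{record}\\
p(\xi)&\leq p(D)+s(\xi-D)-\gamma(\xi-D)^2, && |\xi-D|\leq\delta.\label{cap}
\end{align}
\end{lemma}

The last lemma is the key to Theorem 3.2. It gives a function for which the only worthwhile payment lands at a point of strict convexity. This cannot happen for $k\xi-K$, where an interior target is a local maximum of $V(y)-ky$.

\begin{lemma}
Assume that $p^+$ is not convex, and let $D$ be as in Lemma 2.5. There are $t\in(0,\xi_0/2)$ and a function $U$ satisfying the hypotheses of Lemma 2.4 with $n=1$, $x_1=2t$, $x_2=3t$, $b=t+D$ and $Z=\emptyset$, such that
$$U(x)-U(y)\geq p(x-y),\qquad 0\leq y\leq x\leq b,$$
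with equality if and only if $(y,x)=(t,b)$.
\end{lemma}

\section{Solution of Problem 1}

The discount rate $\lambda>0$ is fixed and arbitrary. We begin with the tariffs for which a bound exists.

\begin{theorem}
Let $p$ be a menu of size $J$.
\begin{itemize}
\item[(a)] Under A1--A3 and A4$_n$ there are at most $(n+1)J$ levels. The points of each level have a common target.
\item[(b)] For every $n\geq1$ there are $C^\infty$ coefficients satisfying A1--A3, A4$_n$ and A5 that give exactly $(n+1)J$ levels, all essential. For $n=1$ the drift can be chosen to be concave and to satisfy A4.
\end{itemize}
\end{theorem}

For $n=J=1$, part (a) gives the bound of two levels in \cite{BP12} without a division into cases, and it includes R8. It does not give the equations for the barriers obtained in that paper.

Our main result is that the bound extends to no other tariff.

\begin{theorem}
Let $p$ be a tariff that is not a menu. There is a concave $C^\infty$ drift $\mu$ with the following property. For every $m$ there is a $C^\infty$ volatility $\sigma$ such that A1--A5 hold and there are at least $m$ essential levels.
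\end{theorem}

In these examples an optimal stationary strategy exists by Lemma 2.1(e). Every stationary strategy that is optimal for all initial values pays on a set with at least $m$ components.

When $p^+$ is not convex, the mechanism is as follows. Assumption A4 allows $V$ to be convex near zero, then concave, and then convex again. By Lemma 2.6, the targets can be placed in the first convex part. A payment of fixed size copies this curvature to the region above the barrier. There it pays to wait where $\sigma$ is large, while Lemma 2.3 forces payments where $\sigma$ is small.

Since A4 implies A4$_1$, the two theorems give the following.

\begin{theorem}
For every tariff,
$$N(p)=\begin{cases}2J&\mbox{if $p$ is a menu of size $J$,}\\ \infty&\mbox{if $p$ is not a menu.}\end{cases}$$
In particular, two levels suffice for all diffusions satisfying A1--A4 if and only if $p^+(\xi)=(k\xi-K)^+$ for some $k,K>0$.
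\end{theorem}

\section{Solution of Problem 2}

For a concave tariff the decisive quantity is the average yield $p(\xi)/\xi$.

\begin{theorem}
Let $p$ be a concave tariff with $p(\xi)/\xi$ nondecreasing. Assume A1--A4 with $x_\lambda=0$. Then $\Gamma$ is empty or a half-line. Under A5 it is a half-line.
\end{theorem}

The target may now depend on the point from which the payment is made. As an example, take a tax with two brackets,
$$p(\xi)=k\xi-K+\eps\min\{\xi,d\},\qquad d>K/k,\quad 0<\eps\leq K/d.$$
By Theorem 4.1 there is at most one level when $x_\lambda=0$. But $p^+$ is not convex, so $N(p)=\infty$ however small $\eps$ is.

The examples behind Theorem 3.2 have an oscillating volatility that depends on $m$. If the average yield has a maximum, no special choice of coefficients is needed.

\begin{theorem}
Let $p$ be a strictly concave tariff, differentiable on $(0,\infty)$, such that $p(\xi)/\xi$ attains its supremum. Assume A1--A5, and that $\mu'$ is not identically $\lambda$ on any open interval. Then there are infinitely many essential levels.
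\end{theorem}

For a differentiable, strictly concave tariff, $p(\xi)-\xi p'(\xi)$ is strictly increasing and is negative at $\xi_0$. So the average yield is either strictly increasing or has a maximum, and the two theorems cover all such tariffs.

To illustrate, let $\mu$ and $\sigma>0$ be constants. The tariff
$$p(\xi)=k\xi-K+a(1-e^{-\xi})$$
gives one level if $0\leq a\leq K$, and infinitely many if $a>K$. The power tariff $k\xi^\alpha-K$ gives infinitely many for every $\alpha\in(0,1)$.

\appendix
\section{Appendix: Proofs}

\pf{Lemma 2.1}
Let $g$ and $\varphi$ be harmonic with $g(0)=\varphi'(0)=0$ and $g'(0)=\varphi(0)=1$. Harmonic functions satisfy
\begin{equation}\label{div}
(Su')'=2\lambda Su/\sigma^2.
\end{equation}
Hence $g'>0$ and $\varphi\geq1$, and $F=g/\varphi$ has $F'=1/(S\varphi^2)>0$. Put $\hat u=(u/\varphi)\circ F^{-1}$. Harmonic functions correspond to affine $\hat u$, and for $u\in C^2$ the functions $\hat u''\circ F$ and $Lu$ have the same sign.

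We use the following classical facts; see \cite{DK}. A continuous $u$ is superharmonic if and only if $\hat u$ is concave, or equivalently $Lu\leq0$ on $(0,\infty)$ in the sense of distributions. If also $u\geq0$, then $e^{-\lambda t}u(X_t)$ is a supermartingale for the uncontrolled, absorbed process.

For (a), let $u$ be a supersolution. Apply optional sampling between payments, and $u\geq Mu$ at payments. This gives $u(x)\geq E_x\sum_{i\leq m}e^{-\lambda\tau_i}p(\xi_i)$ for every strategy and every $m$, so $u\geq V$. The function $\theta(x+C_\mu)$ is a supersolution, which gives the upper bound. The lower bound and $V(0)=0$ are clear.

A strategy for $y$ can be imitated from $x>y$, by enlarging the first payment so that the two paths merge. Thus $V$ is nondecreasing. It follows that $V(x)\geq V(y)+p(x-y)$ when $x-y<\xi_0$. For $x-y\geq\xi_0$ the same inequality follows by paying at once. Hence $V\geq MV$.

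One may wait until the surplus leaves an interval and then use a nearly optimal strategy. This shows that $\hat V$ is concave, so $V$ is continuous on $(0,\infty)$. Let $u$ equal $V(\xi_0)g/g(\xi_0)$ on $[0,\xi_0]$ and $V$ elsewhere. Then $u$ is superharmonic and $u\leq V$. We have $u\geq Mu$ on $[0,\xi_0]$ because $p\leq0$ there, and $u=V\geq MV\geq Mu$ elsewhere. So $u\geq V$, and $V=u$ is a supersolution. Also $V'(0+)>0$, since $V\geq V(b)g/g(b)$ on $[0,b]$ and $V(b)>0$ for $b>\xi_0$.

For (b), $MV$ is continuous, so $\Gamma$ is closed. If $0<x\notin\Gamma$, replace $V$ on a short interval around $x$ by its harmonic interpolant. The result $u\leq V$ is superharmonic, and $u\geq MV\geq Mu$ if the interval is short enough. By minimality, $u=V$. Concavity of $\hat V$ gives $V'(x-)\geq V'(x+)$.

Suppose that $V'(x+)=0$, and let $z$ be the largest point of $\Gamma\cup\{0\}$ in $[0,x]$. By (\ref{div}), $V'(z+)=0$, so $z\in\Gamma$. Let $y$ be a target of $z$. The inequality $V(z+h)\geq V(y+h)+p(z-y)$, which is an equality at $h=0$, gives $V'(y+)=0$. Since $p(z-y)\geq0$, we have $x-y\geq\min\{\xi:p(\xi)\geq0\}>0$. This step cannot be repeated indefinitely, so we have a contradiction. Thus $V$ is strictly increasing. If $y$ is a target of $x$, then $y<x$ because $p(0)<0$, and so $p(x-y)>0$.

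For (c), $\hat\phi$ touches the concave function $\hat V$ from below. Hence $\hat V$ is differentiable at the point of contact, and $\hat\phi$ lies below the common tangent. The last claim holds because a differentiable concave function is $C^1$.

For (d), pay whenever the surplus is in $B$, down to the smallest maximizer in the definition of $Mu$. These payments exceed $\xi_0$, as above. If $x\leq b\in B$, the surplus stays in $[0,b]$. With $Y_m$ the surplus after the $m$th payment,
$$u(x)=E_x\sum_{i\leq m}e^{-\lambda\tau_i}p(\xi_i)+E_x\big[e^{-\lambda\tau_m}u(Y_m)\big].$$
Each payment yields at least $\min_{y\leq b}\{u(y+\xi_0)-u(y)\}>0$. Hence $\sum_iE_xe^{-\lambda\tau_i}<\infty$, so $\tau_i\to\infty$ and the last term tends to zero. The strategy therefore has value $u$, and $u=V$.

For (e), A1 and A5 give a $\nu>1$ with $Lx^\nu<0$ for large $x$. Suppose that $V$ is harmonic on $[b,\infty)$, where we may take $b$ large. For $\eps>0$, the function $V-\eps x^\nu$ tends to $-\infty$ and satisfies $L(V-\eps x^\nu)>0$. It has no positive maximum in $(b,\infty)$, so it is bounded by $V(b)$. Letting $\eps\to0$ contradicts (b). In particular $\Gamma$ is unbounded, and (d) applies to $V$.

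\pf{Lemma 2.2}
Let $y$ be a target of $x\in\Gamma$. The function $z\mapsto V(y)+p(z-y)$ supports $V$ at $x$, and it is convex near $x$ because $x-y>\xi_0$. So an affine function supports $V$ at $x$. By Lemma 2.1(b) and (c), $V$ is $C^1$ and $q\geq0$ on $\Gamma$.

Let $(\alpha,\beta)$ be a component of the open set $\{x>0:q(x)<0\}$, with $\alpha>0$. It does not meet $\Gamma$, so (\ref{q}) holds on it. Fix $x\in(\alpha,\beta)$. Since $q(\alpha)=0>q(x)$, there is a point of $(\alpha,x)$ where $\mu'>\lambda$. If $\beta<\infty$, there is likewise a point of $(x,\beta)$ where $\mu'<\lambda$. The points of the first kind that come from different components thus lie in different intervals of $\{\mu'>\lambda\}$. Hence there are at most $n$ such components, and $\{x>0:q(x)\geq0\}$ has at most $n+1$ components.

At each point of the latter set, either $V$ has an affine support, or $V''\geq0$ by (\ref{q}). So no strictly concave parabola touches $V$ from above at such a point. This implies that $V$ is convex on each component. If $\mu\equiv0$, then $q\geq0$ everywhere.

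\pf{Lemma 2.3}
Otherwise $V$ is harmonic on $(a,b)$, and there
$$V''\geq\frac{2\lambda p(a)}{\max_{[a,b]}\sigma^2}>\frac{2\theta(b+C_\mu)}{(b-a)^2}.$$
Since $V(a)$ and $V'(a+)$ are positive, $V(b)>\theta(b+C_\mu)$. This contradicts Lemma 2.1(a).

\pf{Lemma 2.4}
Let $\ell$ be the polynomial of degree less than $2n$ that agrees with $\lambda U/U'$ at $x_1,\ldots,x_{2n}$. Since $U$ is smooth near these points, $\lambda U/U'-\ell=\rho\Pi$, where $\rho$ is continuous on $[0,b]$ and is $C^\infty$ on the closure of each component of $[0,b]\setminus Z$. On $[0,b]$ put $\mu=\ell-A\Pi$. For a large constant $A$,
$$A+\rho>0,\qquad\mu'(0)>\lambda,\qquad\mu(b)<0,\qquad\mu'(b)<0,\qquad\mu''(b)<0.$$
Extend $\mu$ smoothly so that $\mu''\leq0$ on $[b,\infty)$ and $\mu''=0$ on $[b+1,\infty)$. On $[0,b]$, $\mu'-\lambda$ is a polynomial of degree $2n-1$, so it is positive on at most $n$ intervals. For $n=1$, $\mu$ is concave, and then A4 holds. Finally,
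$$\lambda U-\mu U'=(A+\rho)U'\Pi.$$
This is positive on $Z$, so $LU<0$ in the interior of $Z$ for any $\sigma$. Off $Z$ put $\sigma^2=2(A+\rho)U'/\omega$, which gives $LU=0$. Extend $\sigma$ smoothly and positively across $Z$.

\pf{Lemma 2.5}
For $\xi>0$ let
$$\rho(\xi)=\max_{0<\eta\leq\xi}\frac{p^+(\eta)}{\eta},\qquad Q(\xi)=\xi\rho(\xi),$$
and put $Q(0)=0$. Then $\rho$ is continuous and nondecreasing, and $Q\geq p^+$. If $\rho(\eta)<\rho(\xi)$ for all $\eta<\xi$, then $Q(\xi)=p^+(\xi)$.

The function $Q$ vanishes exactly on $[0,\xi_0]$. If it were convex, $\rho$ would be strictly increasing on $[\xi_0,\infty)$, and $p^+=Q$ would be convex. So on some interval $[a,b]$, $Q$ somewhere exceeds its chord $s_0\xi-\kappa$. Since $\rho$ is nondecreasing, $a>0$. Also $\rho(a)<\rho(b)$, for otherwise $Q$ would be linear on $[a,b]$. From $\rho(a)=s_0-\kappa/a$ and $\rho(b)=s_0-\kappa/b$ we get $\kappa>0$ and $s_0>\rho(b)$.

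Choose $\gamma>0$ so small that $\gamma(b-a)<s_0-\rho(b)$, and that $Q(\xi)-s_0\xi-\gamma(\xi-a)(b-\xi)$ has its maximum over $[a,b]$ at an interior point $D$. With $s=s_0+\gamma(a+b-2D)$, we have $s>\rho(D)$ and
$$Q(\xi)\leq Q(D)+s(\xi-D)-\gamma(\xi-D)^2,\qquad a\leq\xi\leq b.$$
For $a\leq\xi<D$ this gives $Q(\xi)<\xi\rho(D)$. Hence $\rho(\xi)<\rho(D)$ for all $\xi<D$, and $p(D)=Q(D)>0$. Both (\ref{record}) and (\ref{cap}) follow.

\pf{Lemma 2.6}
Decrease $\delta$ so that $2\gamma\delta<s-r$. By (\ref{record}) there is an $r_0\in(0,r)$ with $p(\xi)<r_0\xi$ on $[0,D-\delta]$. Put $r_1=(r_0+r)/2$, and take $t>0$ so small that
$$2t<\xi_0,\quad t\leq\delta,\quad 3t\leq D-\delta,\quad s-\gamma t\geq r_0,\quad 2t(s+\gamma t)<(r-r_1)D.$$
Let $b=t+D$. Consider the $C^\infty$ functions $h$ on $[0,b]$ for which $h'(x)$ is $(x-2t)(x-3t)$ times a positive $C^\infty$ function, and
$$h(t)=s,\qquad h'\leq\gamma\mbox{ on }[0,2t],\qquad h\geq r_0\mbox{ on }[0,b],\qquad h\leq r\mbox{ on }[3t,b].$$
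They form a convex set. The value $h(3t)$ can be chosen freely in $[r_0,r)$, and the increase on $[3t,b]$ can be made as small as we like. If $h\leq r_1$ on $[3t,b]$, then
$$\int_t^bh\leq2t(s+\gamma t)+r_1D<rD.$$
If $h(3t)$ is close to $r$, then $\int_t^bh\geq ts+(D-t)h(3t)>rD$. So some member has $\int_t^bh=rD=p(D)$. Put $U(x)=\int_0^xh$ for this member. It satisfies the hypotheses of Lemma 2.4, and equality holds at $(t,b)$.

If $x-y\leq D-\delta$, then $U(x)-U(y)\geq r_0(x-y)>p(x-y)$. Otherwise $|x-y-D|\leq\delta$ and $x\geq3t$. Write $x=b-u$ and $y=t+v$, so that $0\leq u\leq2\delta$. Since $h'\leq\gamma$ on $[0,3t]$ and $h\leq r<s$ on $[3t,b]$,
$$U(b)-U(x)\leq ru,\qquad U(y)-U(t)\leq sv+\tfrac\gamma2v^2.$$
Together with (\ref{cap}), this gives
\begin{align*}
U(x)-U(y)-p(x-y)&\geq(s-r)u+\gamma(u+v)^2-\tfrac\gamma2v^2\\
&=(s-r-\gamma u)u+\tfrac\gamma2(v+2u)^2.
\end{align*}
The last expression is positive unless $u=v=0$.

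\pf{Theorem 3.1}
For (a), let $y$ be a target of $x\in\Gamma$. Since $p(x-y)>0$, we have $p(x-y)=k_j(x-y)-K_j$ for some $j$. The corresponding line supports $V$ at $x$, so $V'(x)=k_j$. Suppose that $x'>x$ lies in the same interval from Lemma 2.2 and that $V'(x')=k_j$. By convexity, $V$ is affine on $[x,x']$. For $z\in[x,x']$ we get
$$V(z)=V(y)+k_j(z-y)-K_j\leq V(y)+p(z-y),$$
so $z\in\Gamma$, with target $y$. Thus each of the at most $n+1$ intervals contains at most one level for each slope $k_j$. By continuity, $V'$ is constant on a level. A target of its left endpoint is therefore a common target.

For (b), we construct a strictly increasing function $U$ and then identify it with $V$. Put
$$\Delta_j(x)=\max_{0\leq y\leq x}\{k_j(x-y)-U(x)+U(y)\}.$$
Then $U(x)\geq MU(x)$ if and only if $\Delta_j(x)\leq K_j$ for all $j$. In that case, $U(x)=MU(x)$ if and only if $\Delta_j(x)=K_j$ for some $j$.

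Choose nondegenerate compact intervals $I_1,\ldots,I_J$ such that, on $I_j$, the line $k_j\xi-K_j$ is positive and lies strictly above the other lines. Let $a=\min I_1$. Take $\eps>0$ so small that these strict inequalities persist when each $K_j$ is lowered by at most $k_J\eps$, and that
$$k_J\eps<\min_jK_j,\qquad\eps<p(a)/a.$$

The function $U$ is built in stages $i=0,\ldots,n$. Stage $i$ starts at a point $z=x_{2i}$ with $U'(z)=\eps$ and $\Delta_j(z)\leq k_J\eps$ for all $j$. Initially $x_0=0$ and $U(0)=0$. Define
$$\ell_j(x)=U(z)+k_j(x-z)-K_j+\Delta_j(z),$$
and put $U=\ell_j$ on $z+I_j$. This leaves $J$ gaps, the first of which starts at $z$. By the choice of $\eps$, the slope of the chord over each gap lies strictly between the slopes prescribed at its ends. So the gaps can be filled with smooth, strictly convex arcs that make $U$ continuously differentiable.

If $i=n$, continue with $U=\ell_J$ to infinity. If $i<n$, let $U'$ increase to the right of $z+I_J$ up to a point $x_{2i+1}$, and then decrease to the value $\eps$ at a point $x_{2i+2}$. Keep $U'>k_J$ until $x_{2i+2}-\eps$, and make $U'$ so large that $\Delta_j(x_{2i+2}-\eps)=0$ for all $j$. Since $\Delta_j$ grows at rate at most $k_j$,
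$$\Delta_j\leq k_J\eps<K_j\quad\mbox{on }[x_{2i+2}-\eps,x_{2i+2}].$$
The next stage can now begin. We choose the arcs to be $C^\infty$ across $x_1,\ldots,x_{2n}$, with simple zeros of $U''$ at these points, and with $U''\neq0$ elsewhere on the closed arcs.

Consider the interval $[z,x_{2i+2}-\eps]$, or $[z,\infty)$ if $i=n$. There $U-\ell_j$ decreases strictly to zero, vanishes on $z+I_j$, and then increases strictly. The exception is $i=n$, $j=J$, where it remains zero. On this interval we therefore have
$$\Delta_j=(K_j+\ell_j-U)^+.$$
It follows that $U\geq MU$ everywhere, with equality exactly on $(n+1)J$ disjoint intervals. The last of them is a half-line $[b,\infty)$.

Apply Lemma 2.4 with $Z$ the union of the other intervals. Extend $\sigma$ to a positive smooth function that is eventually constant. Since $\mu<0$ on $[b,\infty)$, we also have $LU<0$ on $(b,\infty)$. Lemma 2.1(d) gives $V=U$. Every level is essential because $LU<0$ in its interior.

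\pf{Theorem 3.2}
All volatilities in this proof are positive, $C^\infty$ and eventually constant.

\emph{Case 1: $p^+$ is convex.} Take $\mu\equiv0$. By Lemma 2.2, $V$ is convex for every $\sigma$. Let $y$ be a target of $x\in\Gamma$. The convex function $z\mapsto V(z)+p^+(x-z)$ on $[0,x]$ attains its maximum $V(x)$ at $y<x$, and hence also at $0$. Thus $V=p$ on $\Gamma$.

Since $p$ is not a menu, there are $m+1$ disjoint intervals $[a_i,b_i]\subset(\xi_0,\infty)$ on none of which $p$ is affine. Their midpoints $z_i$ satisfy $2p(z_i)<p(a_i)+p(b_i)$. Let $\sigma$ equal a constant $\Sigma$ on these intervals. As $V\geq p$ is superharmonic,
$$V(z_i)\geq\frac{p(a_i)+p(b_i)}{2\cosh\big(\sqrt{2\lambda}\,(b_i-a_i)/(2\Sigma)\big)}>p(z_i)$$
for large $\Sigma$. So $z_i\notin\Gamma$. In each of the $m$ gaps between the intervals, make $\sigma$ small enough on a subinterval for Lemma 2.3 to apply. This gives $m$ essential levels, separated by the points $z_i$.

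\medskip
\emph{Case 2: $p^+$ is not convex.} Let $t$, $b$ and $U$ be as in Lemma 2.6. Lemma 2.4 provides $\mu$ on $[0,\infty)$ and $\sigma$ on $[0,b]$. Put $c_1=\min U'>0$ and
$$d_0=\min\{U(b)-U(y)-p(b-y):\ 0\leq y\leq b,\ |y-t|\geq t/2\}>0.$$
Choose $\eps>0$, and then $\eta\in(0,\xi_0/2)$, so that
\begin{equation}\label{small}
\eps(U(b)+c_1\xi_0)<d_0,\qquad p(\xi+2\eta)\leq p(\xi)+\eps c_1\xi_0\quad\mbox{for }0\leq\xi\leq b.
\end{equation}

For any extension of $\sigma$, let $U$ also denote the harmonic continuation to $[0,\infty)$. It is increasing by (\ref{div}). Since $\mu<0$ on $[b,\infty)$, we have $U''\geq2\lambda U(b)/\sigma^2$ there, and in particular $U'\geq c_1$ everywhere. Extend $\sigma$ to $[0,b+\eta]$, taking it so small on $[b+\eta/2,b+\eta]$ that
\begin{equation}\label{steep}
U'(x)\geq\theta(b+2\eta)/\eta,\qquad x\geq b+\eta.
\end{equation}
This inequality, and the estimates that follow, hold however $\sigma$ is continued beyond $b+\eta$.

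We first show that
\begin{equation}\label{sand}
U\leq V\leq(1+\eps)U\quad\mbox{on }[0,b].
\end{equation}
With $c=V(b)/U(b)$, superharmonicity gives $V\geq cU$ on $[0,b]$. Hence
$$cU(b)\geq V(t)+p(D)\geq cU(t)+U(b)-U(t),$$
so $c\geq1$. For the upper bound, it is enough by Lemma 2.1(a) to prove that
$$p(x-y)\leq(1+\eps)(U(x)-U(y)),\qquad0\leq y\leq x.$$
This is clear if $x-y\leq\xi_0$, and it follows from Lemma 2.6 if $x\leq b$. If $x-y>\xi_0$ and $b<x\leq b+2\eta$, then $y<b$. By (\ref{small}) and Lemma 2.6,
$$p(x-y)\leq U(b)-U(y)+\eps c_1\xi_0\leq(1+\eps)(U(x)-U(y)).$$
If $x>b+2\eta$, at least a fraction $\eta/(b+2\eta)$ of $[y,x]$ lies to the right of $b+\eta$. Then (\ref{steep}) gives $U(x)-U(y)\geq\theta(x-y)\geq p(x-y)$. This proves (\ref{sand}).

Next we locate the targets. Let $x\in\Gamma\cap[b,b+2\eta]$ have target $y$. Then $y<x-\xi_0<b$. By (\ref{sand}) and (\ref{small}),
$$U(b)\leq V(x)=V(y)+p(x-y)<U(y)+p(b-y)+d_0.$$
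The definition of $d_0$ gives $t/2<y<3t/2$. On $[t/2,3t/2]$ we have $U''\geq c_2$ for some $c_2>0$.

On $[0,\xi_0]$, $V$ is harmonic, so $V=c_0U$ there, with $c_0\geq1$ by (\ref{sand}). Since $V\geq MV$ and $0<y<\xi_0$, the smooth function
$$\phi(z)=c_0U(z-x+y)+p(x-y)$$
supports $V$ at $x$. Lemma 2.1(c) gives $L\phi(x)\leq0$. After division by $c_0$, this yields
$$\tfrac12c_2\sigma^2(x)\leq\lambda\theta(b+2\eta+C_\mu)+\max_{[b,b+2\eta]}|\mu|\cdot\max_{[0,b]}U'.$$
So there is a constant $\Sigma$, independent of the continuation of $\sigma$, such that $\sigma\leq\Sigma$ on $\Gamma\cap[b,b+2\eta]$.

Finally, take $m$ disjoint nondegenerate closed intervals in $(b+\eta,b+2\eta)$. Continue $\sigma$ so that Lemma 2.3 applies on each of them, and so that $\sigma>\Sigma$ at some point between any two consecutive ones. These points are not in $\Gamma$. Hence there are at least $m$ essential levels.

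\pf{Theorem 4.1}
Assume that $\Gamma\neq\emptyset$, which holds under A5 by Lemma 2.1(e). Let $b=\min\Gamma$, and put
$$w(x)=V(x)-\theta x,\qquad\kappa(\xi)=\theta\xi-p(\xi).$$
By the hypotheses on $p$, $\theta$ is its limiting slope, and $\kappa$ is nonnegative and nonincreasing. In particular $p(\xi)+p(\xi')\leq p(\xi+\xi')$.

On $[0,b]$, with one-sided derivatives at $b$, $Sq$ is nondecreasing by (\ref{q}). So for some $z\in[0,b]$, $V$ is strictly concave on $[0,z]$ and convex on $[z,b]$. Let $y$ be a target of $b$. Then $w(b)=w(y)-\kappa(b-y)\leq w(y)$. Also $w(x)\geq w(y)-\kappa(x-y)\geq w(b)$ for $x\geq b$, so $w'(b-)\geq w'(b+)\geq0$. If $z=b$, then $w$ is strictly increasing on $[0,b]$, a contradiction. Hence $z<b$ and $q(b-)\geq0$. If $y>z$, convexity gives $w(z)\geq w(y)$, and then $z$ is a target as well. So $b$ has a target in $[0,z]$.

Define a continuous function $u\leq V$ by $u=V$ on $[0,b]$ and
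$$u(x)=\max_{0\leq y\leq z}\{V(y)+p(x-y)\},\qquad x\geq b.$$
On $[b,\infty)$, $u$ is concave and $u(x)-\theta x$ is nondecreasing. Moreover $u'(b+)\leq V'(b+)\leq V'(b-)$. For $x\geq b$, concavity, $q(b-)\geq0$ and $\mu'\leq\lambda$ give
$$\frac{\lambda u(x)}{u'(x+)}\geq\frac{\lambda V(b)}{V'(b-)}+\lambda(x-b)\geq\mu(b)+\lambda(x-b)\geq\mu(x).$$
Thus $Lu\leq0$ on $(0,\infty)$ in the sense of distributions.

It remains to check that $u(x)\geq u(y)+p(x-y)$ for $x>b$ and $y\leq x$. For $y\leq z$ this is the definition of $u$. For $y\geq b$ it follows from the superadditivity of $p$. For $z<y<b$, convexity gives $w(y)\leq\max\{w(z),w(b)\}$, so
$$w(y)-\kappa(x-y)\leq\max\{w(z)-\kappa(x-z),\,w(b)\}\leq u(x)-\theta x.$$
Hence $u$ is a supersolution, $u=V$, and $\Gamma=[b,\infty)$.

\pf{Theorem 4.2}
Let $D$ maximize $p(\xi)/\xi$. Then $p'(D)=\theta$, so $D$ is unique. Suppose that there are only finitely many essential levels. By Lemma 2.1(e), one of them is a half-line $[b,\infty)$.

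If $y$ is a target of $x\in\Gamma$, then $z\mapsto V(y)+p(z-y)$ supports $V$ at $x$, so $V'(x)=p'(x-y)$. Hence $V$ is $C^1$. Since $p'$ is continuous and strictly decreasing, the target $T(x)$ is unique and depends continuously on $x$. If $T(x)>0$, it is an interior maximizer in $MV(x)$, and therefore
\begin{equation}\label{foc}
V'(T(x))=p'(x-T(x))=V'(x).
\end{equation}
For $\xi>2D$ we have $p(\xi)-p(\xi-D)<Dp'(D)=p(D)$, so such a payment is improved by splitting it. Thus $T(x)\geq x-2D$. By the intermediate value theorem, every $y>T(b)$ is the target of some point of $[b,\infty)$.

Fix $y_0>T(b)$, and choose successively $y_1<y_2<\cdots$ in $[b,\infty)$ with $T(y_{i+1})=y_i$. By (\ref{foc}), all the differences $y_{i+1}-y_i$ equal the same number $\xi$, and $p'(\xi)=V'(y_0)$. Comparing with repeated payments of size $D$ gives
$$V(y_0)+ip(\xi)=V(y_0+i\xi)\geq\lfloor i\xi/D\rfloor\,p(D).$$
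Dividing by $i$ and letting $i\to\infty$, we get $p(\xi)/\xi\geq\theta$. Hence $\xi=D$ and $V'(y_0)=\theta$.

So $V$ is affine with slope $\theta$ on $(T(b),\infty)$. Since $[b,\infty)$ is a component of the closed set $\Gamma$, the interval $(T(b),b)$ contains an open interval disjoint from $\Gamma$. There $0=LV=\theta\mu-\lambda V$, so $\mu'=\lambda$. This contradicts the hypothesis.

\end{document}
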